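\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{splitproof}{Disjunction Sequence}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\conv}{\textup{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\cqfd}{\hfill$\square$\medbreak}

\begin{document}
\title{Sharp Bounds on the Split Rank of\\ Triangle and Quadrilateral Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the mixed integer set with two equations, two free integer variables and non-negative continuous variables. Dey and Louveaux showed that a facet of its convex hull has finite split rank unless it comes from the triangle of Cook, Kannan and Schrijver. In this paper, we determine how large the finite ranks are. For facets close to the exceptional triangle, we give an explicit integer $N$ such that the split rank is $N$ or $N+1$. We also find, up to an additive constant, the least number of split inequalities that generate such a facet. Every other facet has split rank at most $\log_\varphi\ln(2+1/d)+O(1)$. Here $\varphi$ is the golden ratio and $d$ is the distance from the fractional point to the boundary of the induced lattice-free set. This bound is attained up to an additive constant.
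\end{abstract}

\section{Introduction}
Andersen et al.~\cite{ALWW} and Cornu\'ejols and Margot~\cite{CM} described the convex hull of
\[
P(R,f):=\{(x,s)\in\Z^2\times\R^k_+ \mid x=f+Rs\},
\]
where $f\in\Q^2\setminus\Z^2$ and $R=[r^1,\dots,r^k]\in\Q^{2\times k}$. This set relaxes two rows of a simplex tableau. Its non-trivial facets are split, triangle and quadrilateral inequalities, and it is natural to ask how much work with split cuts one such inequality replaces.

The known answers are qualitative. Cook et al.~\cite{CKS} found a triangle inequality, said to be of type $T^1$, whose split rank is infinite. Dey and Louveaux~\cite{DL} proved that all remaining facets have finite split rank. Basu, Cornu\'ejols and Margot~\cite{BCM} extended this characterization to any number of rows, and Del Pia~\cite{DP} extended it to general polyhedra.

Several quantitative results are related to ours. Dey~\cite{Dey} bounds the split rank from below by counting integer points on the boundary of a lattice-free set. Basu et al.~\cite{BBCM} compute the strength of the first split closure relative to a $T^1$ inequality. Conforti et al.~\cite{CDDFG} prove a lower bound of logarithmic order for tall tetrahedra over a $T^1$ triangle. When all variables are integer, the split rank is at most two in the plane~\cite{BCDJ}. In that setting Bhardwaj and Narayanan~\cite{BN1,BN2} recently obtained polynomial bounds on the split rank in higher dimension, and polynomial split proofs of two-row cuts. These upper bounds do not apply when $s$ is continuous.

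The aim of this paper is to replace the word `finite' in the theorem of Dey and Louveaux by a number. \emph{For facets close to a triangle of type $T^1$, we determine the split rank to within one round, and the length of a shortest derivation to within an additive constant. For all other facets we prove a doubly logarithmic bound, which is tight up to an additive constant.}

Section~\ref{sec:pre} collects definitions and known results. Section~\ref{sec:main} states the theorem and outlines its proof. Section~\ref{sec:prop} develops two general tools for deriving inequalities. Sections~\ref{sec:close} and~\ref{sec:far} treat the inequalities that are close to and far from $T^1$, respectively.

\section{Preliminaries}\label{sec:pre}
We assume that $\textup{cone}(R)=\R^2$; see~\cite[Sections 4 and 5]{DL} for the reduction of the finiteness question to this case. The letter $C$ denotes constants that may change from line to line. They are absolute unless arguments are shown. We write
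\[
\varphi=\tfrac{1+\sqrt5}{2},\qquad \Lambda(S)=\log_\varphi\ln(2+S)\quad(S\ge1).
\]
Note that $\Lambda(cS^2)\le\Lambda(S)+C(c)$ for $c\ge 1$. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$

\subsection{Split Rank and Split Length}
Let $\pi$ be a non-constant affine function of $x$ with integer coefficients. We call $\{0<\pi<1\}$ an \emph{open split}, and its closure a \emph{split set}. The corresponding \emph{split hull} of a polyhedron $Q$ is $\conv(Q\setminus\{0<\pi<1\})$. An inequality valid for a split hull is a \emph{split inequality}. The intersection of all split hulls is the split closure $Q^1$, and $Q^{n+1}:=(Q^n)^1$. We denote the linear relaxation of $P(R,f)$ by $P^0$ and its closures by $P^n$.

\begin{definition}[Split rank, split length]
The split rank of an inequality is the least $n$ such that it is valid for $P^n$. Its split length is the least number of inequalities that must be added to $P^0$, one at a time, to make it valid, where each added inequality is a split inequality of the polyhedron obtained so far.
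\end{definition}

\begin{proposition}\label{closure}
Let $Q$ be a rational polyhedron.
\begin{enumerate}[(i)]
\item $Q^1$ is a rational polyhedron, defined by finitely many split inequalities~\cite{CKS,ACL}.
\item $\bigcap_nQ^n$ is the convex hull of the mixed integer points of $Q$~\cite{DPW}.
\end{enumerate}
\end{proposition}

Two affine functions $(u,y)$ are \emph{integral coordinates} if they map $\Z^2$ bijectively onto $\Z^2$. The \emph{slope} of an affine function along a line $\{y=\textup{const}\}$ is its coefficient of $u$.

\subsection{Valid Inequalities and Lattice-free Sets}
Every non-trivial valid inequality for $P(R,f)$ can be written as $\alpha^Ts\ge1$ with $\alpha\ge0$. We fix one. Following~\cite{BCM}, we put
\[
z=1-\alpha^Ts,\qquad h_n(x)=\sup\{z\mid (x,s)\in P^n\},\qquad h=h_0 .
\]
The inequality now reads $z\le0$. The function $h$ is finite and concave, and it is affine on each ray from $f$. Moreover $h\le h(f)=1$, and $h\le0$ on $\Z^2$. The \emph{induced lattice-free set} of~\cite{DL} is $L=\{h\ge0\}$. Let $d\in(0,1]$ be the Euclidean distance from $f$ to the boundary of $L$.

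A triangle $T$ is of \emph{type $T^1$} if it equals $\conv\{(0,0),(2,0),(0,2)\}$ in some integral coordinates. We write $T=\{y_1,y_2,y_3\ge0\}$, where $y_1+y_2+y_3=2$ and any two of the $y_i$ are integral coordinates. Let $v^i$ be the vertex with $y_i=2$, and let $e^i$ be the midpoint of the opposite side. In formulas about $T$, the indices $i,j,l$ are $1,2,3$ in some order.

\begin{definition}[Defect]
Let $T$ be of type $T^1$, and let
\[
\delta_i=-h(v^i)=\min\{\alpha^Ts\mid f+Rs=v^i,\ s\ge0\}-1 .
\]
Number the vertices so that $\delta_1\ge\delta_2\ge\delta_3\ge0$. The defect of $T$ is
\[
\eps(T)=4\delta_1+2\delta_2+\delta_3 .
\]
If $f\in T$, we also put $\mu(T)=\max\{1,y_1(f),y_2(f),y_3(f)\}\in[1,2]$.
\end{definition}

We use the following known facts.

\begin{proposition}\label{plane}
\begin{enumerate}[(i)]
\item $L$ lies in a split set, or in a lattice-free triangle or quadrilateral that has an integer point in the relative interior of each side~\cite{Lov}.
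\item A planar lattice-free convex body has lattice width at most $1+2/\sqrt3$~\cite{Hur}.
\item A polygon with integral vertices and no interior integer point lies in a split set or is of type $T^1$~\cite{Ark,Rab}.
\item Suppose that $\alpha^Ts\ge1$ is facet-defining and that $L$ lies in no split set. Then a side of $L$ contains two integer points (types $T^1,T^2,Q^1$), or $L$ contains four integer points (type $Q^2$), or $L$ is a triangle with three integer points on its boundary (type $T^3$). See~\cite{ALWW} and~\cite[Section 2]{DL}.
\end{enumerate}
\end{proposition}

\subsection{Continued Fractions}
Let $A_n/B_n$, $n\ge0$, be the convergents of a real number $\xi$; see~\cite{Khi}. They are in lowest terms, $1=B_0\le B_1<B_2<\cdots$, and $B_n\ge F_{n+1}$. If $A_n/B_n=\xi$ is the last convergent, we put $B_{n+1}=\infty$. For all $m$ and all $n>m$,
\begin{equation}\label{cf}
\frac1{2B_mB_{m+1}}\le\Big|\xi-\frac{A_m}{B_m}\Big|\le\frac1{B_mB_{m+1}},
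\qquad
\Big|\frac{A_n}{B_n}-\frac{A_m}{B_m}\Big|\le\frac1{B_mB_{m+1}} .
\end{equation}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{main}
There are absolute constants $\eps_0>0$ and $C$ with the following properties. Let $\alpha^Ts\ge1$ be valid for $P(R,f)$, and let $\eta$ be its split rank. Call a triangle $T$ of type $T^1$ \emph{close} if $f\in\textup{int}(T)$ and $\eps(T)\le\eps_0$.
\begin{enumerate}
\item Let $T$ be close, with $\eps=\eps(T)$ and $\mu=\mu(T)$. If $\eps=0$, then $L=T$ and $\eta=\infty$. If $\eps>0$, put
\[
N=\Big\lceil\log_2\frac{23}{(1+\mu)\,\eps}\Big\rceil .
\]
\begin{enumerate}
\item If the inequality is facet-defining, then $\eta\in\{N,N+1\}$. In every case $|\eta-N|\le1$.
\item The split length lies between $\log_\varphi(1/\eps)-1$ and $\log_\varphi(1/\eps)+C$.
\end{enumerate}
\item If there is no close triangle, then $\eta\le\Lambda(1/d)+C$.
\item There are facet-defining triangle inequalities with no close triangle, with $d$ arbitrarily small, and with $\eta\ge\Lambda(1/d)-C$.
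\end{enumerate}
\end{theorem}

Parts 1 and 2 contain the theorem of Dey and Louveaux. If $(R,f,\alpha)$ has encoding length $E$, then $1/d\le2^{O(E)}$. So every facet whose split rank is finite and exceeds $\log_\varphi E+C$ has rank $N$ or $N+1$. Part 2 is a worst-case bound and not a formula for each inequality. We do not compute $\eps_0$ or $C$.

\begin{example}
Let $f=(\frac23,\frac23)$ and $\alpha=(1,1,1,1)$, and let the points $f+r^i$ be $(t,0)$, $(2,0)$, $(0,2)$, $(0,t)$, where $t=2^{-n}$. This is a facet of type $Q^1$. For $T=\conv\{(0,0),(2,0),(0,2)\}$ we find $\eps=12t/(4-3t)$ and $\mu=1$. For large $n$, the split rank is $n+2$ or $n+3$, and the split length is $n\log_\varphi2+O(1)$.
\end{example}

The proof has the following steps.
\begin{enumerate}
\item \emph{One side of a lattice line (Section~\ref{sec:prop}).} Lemma~\ref{line} turns approximate bounds on $z$ into an exact bound on a half-plane. Its cost is controlled by a continued fraction.
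\item \emph{Lower bounds near $T^1$ (Section~\ref{sec:lower}).} A pyramid over $T$ survives every split in a controlled way. For a facet we gain a round, because the last round must use a single split.
\item \emph{Upper bounds near $T^1$ (Section~\ref{sec:upper}).} Boundedly many split inequalities take care of the three sides of $T$. After that, three fixed disjunctions halve the violation in each round, and five final rounds remove it.
\item \emph{The remaining inequalities (Section~\ref{sec:far}).} After $\Lambda(1/d)+C$ rounds, inequalities with bounded slopes are available at the relevant integer points. Boundedly many further rounds finish the derivation. An example shows that the first phase cannot be shortened.
\end{enumerate}

\section{Properties of Split Rank}\label{sec:prop}
\subsection{Cuts and Steps}
We call an affine function $g$ of $x$ a \emph{cut} once the inequality $z\le g(x)$ has been derived. The \emph{initial} cuts are those of rank zero, that is, the functions $g\ge h$. The constant $1$ is initial, and our goal is the cut $0$.

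Taking convex combinations of cuts and adding non-negative constants cost nothing. Suppose that $g',g''$ are cuts with
\[
g'\le g\ \text{ on }\{\pi\le0\},\qquad g''\le g\ \text{ on }\{\pi\ge1\}.
\]
Then $z\le g$ is a split inequality, and we say that $g$ is obtained by a \emph{step on $\pi$}. A step adds one to the length and at most one to the rank. Steps that do not depend on each other can be made in the same round.

\begin{observation}\label{initial}
\begin{enumerate}[(i)]
\item An affine function $g$ with $g(f)=1$ is initial if and only if $g\ge0$ on $L$. Its gradient then has norm at most $1/d$. For every $x$, some such $g$ \emph{supports} $h$ at $x$, that is, $g(x)=h(x)$.
\item If $w$ is affine and $|w|\le\frac12$ on $L$, then $2+w$ is initial.
\item If $y$ is an integral coordinate and $|y|\le D$ on $L$, then $\|\nabla y\|\le D/d$. For any integral coordinate $y$, the functions in (i) have slope at most $\|\nabla y\|/d$ in absolute value along $\{y=0\}$.
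\end{enumerate}
\end{observation}
Part (i) holds because $r\mapsto 1-h(f+r)$ is the gauge of $L-f$. For (ii), apply (i) to $1+w-w(f)$. For (iii), note that $L$ contains a disk of radius $d$, and that the primitive integer vector along $\{y=0\}$ has length $\|\nabla y\|$.

\subsection{Reducing the Slope of a Cut}
Continued fractions are a classical tool for planar integer hulls; see for example~\cite{Har}. The point of the next lemma is that most convergents can be skipped.

\begin{lemma}[Slope reduction]\label{chain}
There is a non-increasing function $\omega:\{1,2,\dots\}\to(0,\infty)$, tending to $0$, with the following property. Let $(u,y)$ be integral coordinates, let $\tau,p>0$ and $t_0\in\R$, and let $pu+ay$ be a cut. Let $A/B$ be a convergent of $\xi=(a-t_0)/p$ with $\tau B\le p$. Suppose that $\tau+ty$ is a cut whenever $|t-t_0|\le\tau\omega(B)$. Then at most $\Lambda(p/\tau)+C$ steps give a cut
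\[
\tau(Bu+Ay)+ty\quad\text{with}\quad|t-t_0|\le\tau\omega(B).
\]
\end{lemma}
\pf After dividing $z$ by $\tau$, we may assume $\tau=1$. Put $\rho(b)=1/(1+\ln b)$ for $b\ge1$. Then $\rho(b)\ge1/b$, and $b\rho(b)$ is increasing.

Let $n_*$ be the index of $A/B$, and let $n_1$ be the largest index with $B_{n_1}\le p$. As long as $n_j>n_*$, let $n_{j+1}$ be the least $m\ge n_*$ such that
\begin{equation}\label{choice}
\frac{B_{n_j}}{B_mB_{m+1}}\le\rho(B_m).
\end{equation}
The index $m=n_j-1$ satisfies (\ref{choice}). Hence the sequence decreases and ends with some $n_J=n_*$. Put $\chi_i=\ln B_{n_{J-i}}$ for $0\le i<J$.

\smallskip\noindent Claim: $1+\chi_i\ge c\varphi^i$ for an absolute constant $c>0$.

For $j\le J-2$, the index $m=n_{j+1}-1$ violates (\ref{choice}), and $m\ge n_{j+2}$. So $B_{n_j}>B_{n_{j+1}}B_{n_{j+2}}\rho(B_{n_{j+2}})$, which reads
\[
\chi_{i+2}>\chi_{i+1}+\chi_i-\ln(1+\chi_i).
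\]
The $\chi_i$ are non-decreasing and $\chi_i\ge\ln F_{i+1}$. Hence $\chi_i\ge3$ from an absolute index $i_0$ on. For these $i$ we have $\epsilon_i:=\ln(1+\chi_i)/\chi_i\le\frac12$, and so $\chi_{i+2}\ge\frac32\chi_i$. It follows that $\sum_{i\ge i_0}\epsilon_i\le C$. Since $\chi_{i+2}\ge(1-\epsilon_i)(\chi_{i+1}+\chi_i)$, induction gives
\[
\chi_i\ge\varphi^{\,i-i_0-1}\prod_{i_0\le j\le i-2}(1-\epsilon_j)\qquad(i\ge i_0).
\]
This proves the claim.

\smallskip
As $\chi_{J-1}\le\ln p$, the claim gives $J\le\Lambda(p)+C$. It also gives
\[
\sum_{j=1}^J\rho(B_{n_j})\le\omega(B):=\sum_{i\ge0}\min\{\rho(B),\,c^{-1}\varphi^{-i}\}.
\]
This function $\omega$ is non-increasing and tends to $0$.

Put $\pi_0=pu+(a-t_0)y$ and $\pi_j=B_{n_j}u+A_{n_j}y$ for $j\ge1$. Suppose that $\pi_{j-1}+t_{j-1}y$ is a cut, which is true for $j=1$. Write it as $\lambda\pi_j+t_jy$. Then $\lambda\ge1$, and we have $|t_j-t_{j-1}|\le\rho(B_{n_j})$. Indeed, for $j=1$ the difference is
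\[
p\,|\xi-A_{n_1}/B_{n_1}|\le1/B_{n_1}.
\]
For $j>1$ it is $B_{n_{j-1}}|A_{n_{j-1}}/B_{n_{j-1}}-A_{n_j}/B_{n_j}|$, and (\ref{cf}) and (\ref{choice}) apply. Therefore $|t_j-t_0|\le\omega(B)$, and $1+t_jy$ is a cut. From $\lambda\pi_j+t_jy$ and $1+t_jy$, a step on $\pi_j$ gives $\pi_j+t_jy$. After $J$ steps we have the required cut.\cqfd

\subsection{Exact Validity on One Side of a Lattice Line}
Fix $\kappa=\max\{10,2\omega(1)\}$.

\begin{lemma}[Line]\label{line}
Let $y$ be an integral coordinate, let $\ell$ be affine, and let $\tau>0$ and $S\ge1$. Suppose that:
\begin{enumerate}[(a)]
\item $\ell+\tau+ty$ is a cut for all $t$ in an interval $I\subseteq[0,\infty)$ of length $\kappa\tau$;
\item for each integer point $e$ of $\{y=0\}$ there is a cut $g$ with $g(e)\le\ell(e)$, such that the slope of $g-\ell$ along this line is at most $S\tau$ in absolute value.
\end{enumerate}
Then a cut $\ell+ty$ with $t\ge0$ follows from (a) and two of the cuts in (b). This takes at most $2\Lambda(S)+C$ steps, which fit in $\Lambda(S)+C$ rounds.
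\end{lemma}
\pf We replace $z$ and $h$ by $z-\ell$ and $h-\ell$, and so assume $\ell=0$. The function $h$ is still finite and concave. By (b), it is non-positive at the integer points of the line.

It suffices to find a cut $ty$ with $t$ of either sign. Indeed, $I$ contains some $t'\ge\tau$, and $\tau+t'y\le0$ on $\{y\le-1\}$. So if $t<0$, a step on $y+1$ gives the cut $0$.

If $h\le0$ on the whole line, then separating $\{z<h(x)\}$ from $\{y=z=0\}$ gives an initial cut $ty$. Otherwise choose $u$ so that $h>0$ at a point with $y=0$ and $0<u<1$. By (b), there are cuts
\[
g_0=pu+ay,\qquad g_1=q(1-u)+by,\qquad p,q\le S\tau .
\]
There is also an initial cut that vanishes at $u=y=0$, and its slope along the line is positive. If $p\le0$, a convex combination of this cut and $g_0$ has the form $ty$. The same argument applies if $q\le0$. So let $p,q>0$.

If $p>\tau$, we apply Lemma~\ref{chain} to $g_0$, with $B=1$ and with $t_0$ the midpoint of $I$. Independently we do the same for $g_1$, in the coordinates $(1-u,y)$. By symmetry we may now assume $0<q\le p\le\tau$. Three more steps will finish the proof.

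A convex combination of $g_0$ and $g_1$ is $H+\nu y$, where
\[
H=\frac{pq}{p+q},\qquad\nu=\frac{qa+pb}{p+q}.
\]
Some $t_1\in I$ satisfies $|t_1-\nu|\ge5\tau$. Replacing $y$ by $-y$ if necessary, assume $t_1\le\nu-5\tau$. Replacing $u$ by $u+ny$, with $n\in\Z$, changes $(a,b)$ to $(a-np,b+nq)$ and does not change $\nu$. So we may also assume $0\le a-b<p+q$. Then $0\le a-\nu<p$, and $t:=a-4p$ lies in $[\nu-4\tau,\nu]$.
\begin{enumerate}
\item From $H+\nu y$ and $\tau+t_1y$, a step on $y$ gives $H+ty$. Here we use $t_1+\tau\le t\le\nu$.
\item Put $\pi=u+4y$. From $g_0=p\pi+ty$ and $H+ty$, a step on $\pi$ gives $H\pi+ty$. The coefficient of $y$ in this cut is
\[
a-\frac{4p^2}{p+q}\le a-(p+q)<b\le a .
\]
Hence a convex combination with $g_0$ equals $p'u+by$ for some $p'>0$.
\item From $p'u+by$ and $g_1$, a step on $u$ gives $by$.\cqfd
\end{enumerate}

\section{Inequalities Close to $T^1$}\label{sec:close}
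We begin with a fact that holds for every triangle of type $T^1$.

\begin{lemma}\label{sides}
On each line $\{y_i=0\}$ we have $h\le\delta_1$.
\end{lemma}
\pf Restrict $h$ to the line. This gives a concave function $\psi$ with $\psi\le0$ on $\Z$ and $\psi(\pm1)\ge-\delta_1$. For $t\ge0$ and $n=\lfloor t\rfloor$, concavity gives
\[
\psi(t)\le\psi(n)+(t-n)\frac{\psi(n)-\psi(-1)}{n+1}\le\delta_1 .
\]
The case $t\le0$ is symmetric.\cqfd

For the rest of this section, $T$ is close and $\eps_0\le\frac18$ is sufficiently small. Put $c_i=y_i(f)$. Suppose $x\in L$ and $y_i(x)<0$. The segment from $f$ to $x$ crosses $\{y_i=0\}$ at a point where $h\ge|y_i(x)|/(c_i+|y_i(x)|)$, and this number is at most $\delta_1$ by Lemma~\ref{sides}. Hence the functions
\begin{equation}\label{sidecut}
\delta_1+(1-\delta_1)\,y_i/c_i
\end{equation}
are non-negative on $L$, and so they are initial cuts. In particular $y_i>-1$ on $L$. If $\eps=0$, then $L\subseteq T\subseteq L$.

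Both bounds depend on the recursion
\[
\beta^0=(c_1,c_2,c_3),\qquad\beta_i^{n+1}=\max\{\beta_i^n,\ \beta^n_j+\beta^n_l\}.
\]
The entries $\beta^1_i=\max\{c_i,2-c_i\}$ lie in $[1,2]$ and have sum $2(1+\mu)$. From then on the triangle inequalities hold, so $\beta_i^{n+1}=\beta_j^n+\beta_l^n$. The sum doubles, and the deviations from the mean only change sign. Therefore
\begin{equation}\label{beta}
|3\beta^n_i-2^n(1+\mu)|\le2\qquad(n\ge1).
\end{equation}

\subsection{Lower Bounds}\label{sec:lower}
For $\beta>0$, consider the pyramid
\[
K(\beta)=\{(x,\zeta)\mid0\le\zeta\le y_i(x)/\beta_i,\ i=1,2,3\}.
\]
Let $\beta^{[i]}$ be obtained from $\beta$ by replacing $\beta_i$ with $\max\{\beta_i,\beta_j+\beta_l\}$. The next lemma restates the argument of Basu et al.~\cite[Lemmas 6.3 and 6.5]{BBCM} in a form that can be iterated.

\begin{lemma}\label{pyramid}
No open split meets all three sides of the triangle $e^1e^2e^3$. Every split hull of $K(\beta)$ contains $K(\beta^{[i]})$ for some $i$.
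\end{lemma}
\pf Two of the points $e^i$ lie on the same side of the split. This proves the first statement.

The base vertices of the pyramids are integral. So it suffices to show that one of the three apexes of the $K(\beta^{[i]})$ is outside the open split. If $\beta_i\le\beta_j+\beta_l$, then the apex of $K(\beta^{[i]})$ lies over the segment $e^je^l$. If this holds for all $i$, we are done.

Otherwise $\beta_i>\beta_j+\beta_l$ for one $i$, and the apex of $K(\beta^{[i]})$ lies over $\conv\{v^i,e^j,e^l\}$. Suppose the other two apexes are in the open split. Then $e^j$ and $e^l$ are both on the side opposite to $e^i$. So is $v^i=e^j+e^l-e^i$, and hence so is the apex of $K(\beta^{[i]})$.\cqfd

\begin{proposition}\label{lower}
The lower bounds in part 1 of Theorem~\ref{main} hold, and $\eta=\infty$ if $\eps=0$.
\end{proposition}
\pf Choose points $(v^i,s^i)\in P^0$ with $z=-\delta_i$. Consider the affine map that sends $(v^i,0)$ to $(v^i,s^i)$ and sends the apex $(f,1)$ of $K(\beta^0)$ to $(f,0)$. It maps $K(\beta^0)$ into $P^0$ and preserves $x$. On the image we have $z\ge\zeta-\frac12\sum_i\delta_iy_i(x)$, since this holds at the four vertices.

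By Lemma~\ref{pyramid} and induction, $P^n$ contains the image of $K(\beta^n)$. With (\ref{beta}), this gives for $x\in T$ and $n\ge1$
\begin{equation}\label{height}
h_n(x)\ge\sigma_n\min_iy_i(x)-\tfrac12\sum_i\delta_iy_i(x),
\qquad\sigma_n:=\frac3{2^n(1+\mu)+2}.
\end{equation}

\emph{Rank of a valid inequality.} At the centroid of $T$, the right-hand side of (\ref{height}) is at least $\frac23\sigma_n-\eps/7$. So $\eta=\infty$ if $\eps=0$. If $\eta$ is finite, then
\[
2^\eta(1+\mu)\ge14/\eps-2\ge23/(2\eps),
\]
and hence $\eta\ge N-1$. In particular $\eta\ge3$.

\emph{Length.} By Lemma~\ref{pyramid}, after $m$ split inequalities the relaxation contains the image of a pyramid $K(\beta)$, where $\beta$ arises from $\beta^0$ by $m$ operations $\beta\mapsto\beta^{[i]}$. By induction, the two largest entries of $\beta$ are at most $2F_{m+2}$ and $2F_{m+1}$. Thus $z\ge1/(3F_{m+2})-\delta_1$ at some point over the centroid. If $z\le0$ is valid, then $\varphi^{m+1}\ge F_{m+2}\ge1/\eps$.

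\emph{Rank of a facet.} Let the inequality be facet-defining and let $\eta$ be finite. The inequality then defines a facet of $P^\eta$. By Proposition~\ref{closure}(i), it is a single split inequality of $P^{\eta-1}$. Hence $\{h_{\eta-1}>0\}$ lies in an open split.

Let $\bar x^i$ be the midpoint of $e^je^l$, so that $y_i=1$ and $y_j=y_l=\frac12$ there. By Lemma~\ref{pyramid},
\begin{equation}\label{dead}
h_{\eta-1}(\bar x^i)\le0\quad\text{for some }i.
\end{equation}
On the other hand, (\ref{height}) gives for all $i$
\begin{equation}\label{mid}
h_n(\bar x^i)\ge\tfrac12\sigma_n-\tfrac14(2\delta_i+\delta_j+\delta_l).
\end{equation}
There are two cases.
\begin{enumerate}
\item $\delta_3=0$. Then $2\delta_i+\delta_j+\delta_l\le\eps/2$. So (\ref{dead}) and (\ref{mid}) give $\sigma_{\eta-1}\le\eps/4$, that is, $2^\eta(1+\mu)\ge24/\eps-4$.

\item $\delta_3>0$. Since $y_i>-1$ on $L$, the only possible integer points of $L$ are $e^1,e^2,e^3$. By (\ref{mid}) with $n=1$, all three points $\bar x^i$ are interior to $L$. So $L$ lies in no split set, and no side of $L$ contains two integer points. By Proposition~\ref{plane}(iv), $L$ is a triangle and $h(e^i)=0$ for all $i$.

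Delete all columns of $R$ except three that point to the vertices of $L$. This keeps $h$ and can only lower the $h_n$. So (\ref{dead}) still holds, and (\ref{mid}) applies to the new system. The map $(x,s)\mapsto(x,z)$ now identifies $P^0$ with $\{z\le h(x)\}$. In particular, all split hulls and closures are closed under lowering $z$.

Every open split misses one of the three points $\bar x^1,\bar x^2,\bar x^3$. For $j\ne i$ we have $\bar x^i=\frac12\bar x^j+\frac14v^i+\frac14e^j$. Therefore
\[
h_{n+1}(\bar x^i)\ge\min\Big\{h_n(\bar x^i),\ \min_{j\ne i}\big(\tfrac12h_n(\bar x^j)-\tfrac14\delta_i\big)\Big\}.
\]
By (\ref{mid}) and $3\delta_i+2\delta_j+\delta_l\le\eps$, the right-hand side is positive if $\sigma_n>\eps/2$. So (\ref{dead}) gives $\sigma_{\eta-2}\le\eps/2$, that is, $2^\eta(1+\mu)\ge24/\eps-8$.
\end{enumerate}
Since $\eps\le\frac18$, both cases give $2^\eta(1+\mu)\ge23/\eps$. Hence $\eta\ge N$.\cqfd

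\subsection{Upper Bounds}\label{sec:upper}
Let $\eps>0$. We first note that $n$ rounds of three steps give the cuts
\begin{equation}\label{rough}
\delta_1+(1-\delta_1)\,y_i/\beta^n_i\qquad(i=1,2,3).
\end{equation}
For $n=0$ these are the cuts (\ref{sidecut}). A convex combination of the cuts with indices $j$ and $l$ is
\begin{equation}\label{pair}
\delta_1+(1-\delta_1)(2-y_i)/(\beta^n_j+\beta_l^n).
\end{equation}
Since $2-y_i\le y_i$ on $\{y_i\ge1\}$, a step on $y_i$ gives (\ref{rough}) for $n+1$.

Write $[\lambda_1,\lambda_2,\lambda_3]$ for the affine function with value $\lambda_i$ at $e^i$. Its value at $v^i$ is $\lambda_j+\lambda_l-\lambda_i$. For example, $y_1=[0,1,1]$ and $1-y_1=[1,0,0]$. We call the function \emph{admissible} if
\[
0\le\lambda_i\le2\eps\quad\text{and}\quad\lambda_i\le\lambda_j+\lambda_l+\delta_i\qquad(i=1,2,3).
\]
An admissible $\ell$ satisfies $\ell\ge h$ at the six integer points of $T$, and $|\ell|\le4\eps$ on $T$.

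\begin{lemma}[Sides of $T$]\label{outer}
For every admissible $\ell$ and every $i$, at most $C$ steps give a cut $\ell+ty_i$ with $t\ge\frac18$.
\end{lemma}
\pf Put $\tau=1/(8\kappa)$.

\smallskip\noindent Claim: After $C$ steps, $\tau+w+ty_j$ is a cut for every $j$, every $t\in[0,3/(4c_j)]$, and every affine $w$ with $|w|\le4\eps$ on $T$.

A convex combination of the cuts (\ref{rough}) is a constant that is at most $\delta_1+2^{-n}$. So $\tau/2$ is a cut after $C$ steps. Together with (\ref{sidecut}), this gives $\tau/2+t'y_j$ for $0\le t'\le(1-\delta_1)/c_j$. Next, $L$ lies in the fixed enlargement $\{y_1,y_2,y_3\ge-1\}$ of $T$. So for small $\eps_0$, Observation~\ref{initial}(ii) shows that $2+4w/\tau$ is initial. Combining these two cuts with weights $1-\tau/4$ and $\tau/4$ proves the claim.

\smallskip
We apply Lemma~\ref{line} with $y=y_i$, with $\ell+y_i/8$ in place of $\ell$, and with $I=[0,\frac18]$ and $S=1/\tau$. Condition (a) follows from the claim, because $3/(4c_i)\ge\frac38$. For condition (b) there are three kinds of integer points on the line.
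\begin{enumerate}
\item \emph{Points outside $T$.} Some $y_j$ is at most $-1$ there, and we use $\ell+\tau+y_j/4$.
\item \emph{The midpoint $e^i$.} A function supporting $h$ at $e^i$ is non-positive there, and it is at least $-\delta_1$ at both adjacent vertices. So its slope along the side is at most $\delta_1$ in absolute value.
\item \emph{A vertex $v$ with $y_i=y_j=0$.} A function supporting $h$ at $v$ has the form $h(v)+py_i+qy_j$. Evaluating it at the other vertices and at $f$ gives $p,q\ge-\delta_1$ and $pc_i+qc_j\le1+\delta_1$. We reduce both $p$ and $q$ to at most $\tau$. This task is symmetric in $i$ and $j$, so assume $qc_j\le\frac34$.

By the claim, $h(v)+\tau+qy_j$ is a cut. (If $q<0$, include $qy_j$ in $w$.) A step on $y_i$ replaces $p$ by $p'=\min\{p,\tau\}$. By the claim again, $h(v)+\tau+p'y_i$ is a cut. A step on $y_j$ then replaces $q$ by $\min\{q,\tau\}$.\cqfd
\end{enumerate}

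Lemma~\ref{outer} gives the following \emph{lowering rule}. If $\ell$ is admissible, and raising its $i$-th entry produces a cut, then a step on $y_i$ gives $\ell$. Indeed, the raised function is $\ell+t(1-y_i)$ with $t\ge0$, which is at most $\ell$ on $\{y_i\ge1\}$. The cut of Lemma~\ref{outer} is at most $\ell$ on $\{y_i\le0\}$.

As in~\cite{DL}, we now give an explicit sequence of disjunctions and name the inequality that is kept after each one.

\begin{splitproof}\label{seq}\upshape\ 
\begin{enumerate}
\item \textbf{Initialization.} Fix a large absolute constant $n_0$. Within $n_0$ rounds, derive the cuts (\ref{rough}) for $n=n_0$. In the same rounds, derive the cuts of Lemma~\ref{outer} for the nine admissible functions used below, one of which is $0$. Put
\[
\sigma^*=\frac{3.03}{2^{n_0+1}(1+\mu)}\le\frac18 .
\]
By (\ref{beta}), the function (\ref{pair}) is at most $\sigma^*$ on $\{y_i\ge1\}$ if $\eps_0$ is small. On $\{y_i\le0\}$ use Lemma~\ref{outer} with $\ell=0$. Thus round $n_0+1$ gives $\sigma^*y_i$ for $i=1,2,3$.

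\item \textbf{Inductive step.} Given cuts $\sigma'y_j$ and $\sigma''y_l$ with $0<\sigma',\sigma''\le\sigma^*$, define $\sigma$ by
\[
1/\sigma=1/\sigma'+1/\sigma''.
\]
Then $\sigma(2-y_i)$ is a convex combination of the two cuts. A step on $y_i$, again using Lemma~\ref{outer} with $\ell=0$, gives $\sigma y_i$. Repeat until all three coefficients are at most $\frac{17}8\eps$. We may assume $3\eps_0\le\sigma^*$. By convexity, $\sigma y_i$ is then a cut for all $i$ and all $\sigma\in[\frac{17}8\eps,3\eps]$.

\item \textbf{Termination.} Put $\theta=2\delta_1+\delta_2$, so that $\eps=2\theta+\delta_3$. Put $\theta_1=\theta+(\delta_1-\delta_2)/8$, and define $\theta_2$ by
\[
\delta_1/\theta_1+(\delta_1+\delta_2)/\theta_2=1 .
\]
In five rounds derive
\begin{enumerate}[(1)]
\item $[\theta_1,\ 2\theta_1+\delta_2+\delta_3,\ \theta_1+\delta_3]$ and $[2\theta_2+\delta_1+\delta_3,\ \theta_2,\ \theta_2+\delta_3]$;
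\item $[\theta_1,\ 0,\ \theta_1+\delta_3]$ and $[0,\ \theta_2,\ \theta_2+\delta_3]$;
\item $[\delta_1,\ \delta_1+\delta_2,\ 0]$;
\item $[\delta_1,\ 0,\ 0]$;
\item $[0,\ 0,\ 0]$.
\end{enumerate}
\end{enumerate}
\end{splitproof}

\begin{lemma}[Termination]
The five rounds of the termination phase are valid.
\end{lemma}
\pf Claim: Suppose that $\lambda\ge0$ and $\lambda_i=\lambda_j+\lambda_l+\delta_i$ for some $i$. Put $m=\lambda_j+\lambda_l$, and suppose that $\sigma:=2m+\delta_i$ lies in $[\frac{17}8\eps,3\eps]$. Then one round gives $[\lambda_1,\lambda_2,\lambda_3]$.

We write the proof for $i=3$; it does not use the order of the $\delta$'s. The function is a convex combination of $[m,0,m+\delta_3]$ and $[0,m,m+\delta_3]$, and both of these are admissible. Raising the zero entry to $\sigma$ gives $my_3+(m+\delta_3)y_1$ and $my_3+(m+\delta_3)y_2$. These are convex combinations of the cuts $\sigma y_1,\sigma y_2,\sigma y_3$. The lowering rule proves the claim.

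Put $t=(\delta_1-\delta_2)/8$. Solving for $\theta_2$ gives
\[
\theta_2=\theta-\frac{t\delta_1}{\delta_1+\delta_2+t}\in[\theta-t,\theta].
\]
The two functions in (1) have the form required in the claim, with $i=2$ and $i=1$. Their values of $\sigma$ are $4\theta_1+2\delta_3+\delta_2$ and $4\theta_2+2\delta_3+\delta_1$. Both lie between $2\eps+(\delta_1+\delta_2)/2$ and $2\eps+\delta_1$. Since $\eps\le4(\delta_1+\delta_2)$, the claim applies.

The functions in (2)--(5) are admissible. The lowering rule leads from (1) to (2). Combining the two functions in (2) with weights $\delta_1/\theta_1$ and $(\delta_1+\delta_2)/\theta_2$ gives $[\delta_1,\delta_1+\delta_2,\theta+\delta_3]$. Three more applications of the rule give (3), (4) and (5).\cqfd

\begin{proposition}\label{upper}
The upper bounds in part 1 of Theorem~\ref{main} hold.
\end{proposition}
\pf For the rank, perform the inductive step for $i=1,2,3$ in each round. The coefficients are then halved in each round, so they equal $3.03/(2^n(1+\mu))$ after round $n>n_0$. For small $\eps_0$ we have $N-4>n_0$. After round $N-4$ the coefficients are at most
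\[
3.03\cdot16\,\eps/23<\tfrac{17}8\eps .
\]
The termination phase takes five more rounds, so $\eta\le N+1$.

For the length, perform single steps in the order $i=1,2,3,1,2,3,\dots$ The reciprocals of the coefficients satisfy the Fibonacci recursion. After $m$ steps all three coefficients are at most $\sigma^*/F_m$. So $\log_\varphi(1/\eps)+C$ inductive steps suffice. The other two phases use at most $C$ steps.\cqfd

\section{Inequalities Far from $T^1$}\label{sec:far}
\subsection{Cuts with Bounded Slopes}
\begin{lemma}\label{slopes}
Let $(u,y)$ be integral coordinates with $|y|\le D$ on $L$, where $D\ge1$. Then there is a cut $p'u+a'y$ of rank at most $\Lambda(1/d)+C(D)$ with $|p'|\le C(D)$. If also $|u|\le D$ on $L$, we can require $|a'|\le C(D)$ as well.
\end{lemma}
\pf Take a function supporting $h$ at $u=y=0$. A convex combination with the constant $1$ is an initial cut $g=pu+ay$ with $g(f)=1$. By symmetry assume $p\ge0$, and for the last statement assume $|a|\le p$. By Observation~\ref{initial}, $p\le D/d^2$, and $2+ty$ is initial for $|t|\le1/(2D)$.

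Choose $B^*\ge2$ with $2\omega(B^*)\le1/(2D)$, and put $M=2\kappa(B^*+2D)$. If $p\le2M$, we take $g$. Otherwise put $\xi=a/p$. There are two cases.
\begin{enumerate}
\item \emph{Some convergent $A/B$ of $\xi$ has $B^*\le B\le M$.} Lemma~\ref{chain} with $\tau=2$ and $t_0=0$ gives a cut $2(Bu+Ay)+ty$ with $|t|\le1$.

\item \emph{There is no such convergent.} Let $A/B$ be the last convergent with $B<B^*$. Then $|B\xi-A|\le1/M$ by (\ref{cf}). Consider the integral coordinate
\[
\pi=Bu+Ay=(B/p)\,g+(A-B\xi)\,y .
\]
We have $\pi\ge-D/M$ on $L$, and $\pi(f)\le(B^*+D)/M$. Hence $|\pi(f)|\le1/(2\kappa)$, and $\pi(f)-\pi\le1/(2\kappa)$ on $L$. For $0\le t\le2\kappa$, the function $1+t(\pi-\pi(f))$ is therefore initial, and so is $2+t\pi$.

Also $\|\nabla\pi\|\le(1+D)/d$. So supporting functions have slope at most $(1+D)/d^2$ in absolute value along $\{\pi=0\}$. Lemma~\ref{line} with $\ell=0$ and $\tau=2$ gives a cut $t\pi$ with $t\ge0$. If $t>1$, a step on $\pi$ using the constant $1$ gives the cut $\pi$.
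\end{enumerate}
In both cases the rank and the coefficient of $u$ are as required. If $|\xi|\le1$, then $|A|\le B+1$, which bounds the coefficient of $y$.\cqfd

Put $\gamma=1/(3\kappa)$.

\begin{lemma}[Standardization]\label{standard}
There is an absolute integer $D_0$ such that, in suitable integral coordinates, $L\subseteq\{-\gamma\le y\le1+\gamma\}$ or $L\subseteq[-D_0,D_0]^2$.
\end{lemma}
\pf Let $\bar L\supseteq L$ be given by Proposition~\ref{plane}(i). We may assume that $\bar L$ is bounded. It contains three non-collinear integer points, so it contains $(0,0),(1,0),(0,1)$ in suitable coordinates. If its lattice width is at most $1+\gamma$, the first alternative follows.

Otherwise some lattice line, parallel to the two supporting lines that define the width, has lattice distance more than $\gamma/2$ from both. Its chord in $\bar L$ has lattice length at most $1$. Chord length is concave, and the width is less than $3$ by Proposition~\ref{plane}(ii). So all parallel chords have length at most $6/\gamma$, and the area of $\bar L$ is at most $18/\gamma$. Since $\bar L$ contains the unit triangle, it lies in $[-36/\gamma,36/\gamma]^2$.\cqfd

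Propositions~\ref{thin} and~\ref{fat} treat the two alternatives. Together they prove part 2 of Theorem~\ref{main}.

\subsection{Sets Close to a Split Set}
\begin{proposition}\label{thin}
If $L\subseteq\{-\gamma\le y\le1+\gamma\}$, then $\eta\le\Lambda(1/d)+C$.
\end{proposition}
\pf By Lemma~\ref{slopes}, after $\Lambda(1/d)+C$ rounds every integer point with $y\in\{0,1\}$ has a cut that vanishes there and has bounded slope along its line. So condition (b) of Lemma~\ref{line} holds on both lines with $\ell=0$ and $S\le C$, whenever $\tau\ge\gamma/2$.

By symmetry assume $y(f)\le\frac12$. Put $\nu=1/(y(f)+\gamma)\ge\frac32$ and $\tau=\gamma\nu$. The cut $\tau+\nu y$ is initial. A step on $y$ using the constant $1$ gives $\tau+y$. The interval $[1,\nu]$ has length at least $\nu/3=\kappa\tau$. So in $C$ rounds Lemma~\ref{line} gives a cut that is non-positive on $\{y\le0\}$.

Now put $y'=1-y$, $\nu'=1/(y'(f)+\gamma)\ge\frac12$ and $\tau'=\gamma\nu'$. The cut $\tau'+\nu'y'$ is initial. A step on $y'$ using the cut just obtained gives the constant $\tau'$. Since $\nu'\ge\kappa\tau'$, Lemma~\ref{line} gives a cut that is non-positive on $\{y\ge1\}$. A last step on $y$ gives $0$.\cqfd

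\subsection{Sets of Bounded Size}
Here $\|x\|_\infty$ refers to the chosen integral coordinates. If $L\subseteq[-D,D]^2$, then Observation~\ref{initial}(ii) gives four initial cuts and the bound
\begin{equation}\label{box}
h(x)\le\min\Big\{2\pm\frac u{2D},\ 2\pm\frac y{2D}\Big\}=2-\frac{\|x\|_\infty}{2D}.
\end{equation}

\begin{lemma}\label{approx}
Let $L\subseteq[-D,D]^2$ with $D$ an integer, and let $0<\tau\le1$. Then the constant $\tau$ is a cut of rank at most $\Lambda(1/d)+C(D,\tau)$.
\end{lemma}
\pf For each integer point $e\in[-4D,4D]^2$, Lemma~\ref{slopes} gives a cut that vanishes at $e$ and has coefficients bounded by $C(D)$. These cuts have rank at most some $m\le\Lambda(1/d)+C(D)$.

By (\ref{box}), every affine function whose three coefficients are within $1/(4D)$ of those of the constant $3$ is initial. Such a function is at most $6$ at $e$. We combine the cut at $e$ with a suitable one of these functions, giving the latter weight $\tau/12$. This yields a cut $g_e$ with $g_e(e)\le\tau/2$, whose coefficients lie in a finite set of rationals that depends only on $D$ and $\tau$.

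Let $Q$ be the polyhedron in the variables $(x,z)$ defined by the cuts $g_e$ and the four cuts in (\ref{box}). Its mixed integer points satisfy $z\le\tau/2$, and $Q\cap\{z\ge\tau\}$ is compact. By Proposition~\ref{closure}(ii), some $Q^n$ misses $\{z\ge\tau\}$. There are finitely many possibilities for $Q$, so we can take $n\le C(D,\tau)$.

The map $(x,s)\mapsto(x,z)$ sends $P^m$ into $Q$. It is affine and preserves $x$, so it sends $P^{m+n}$ into $Q^n$.\cqfd

\begin{proposition}\label{fat}
If $L\subseteq[-D_0,D_0]^2$ and there is no close triangle, then $\eta\le\Lambda(1/d)+C$.
\end{proposition}
\pf Let $\nu\le\eps_0/7$ be a small positive absolute constant, and put $Z=\{e\in\Z^2\mid h(e)>-\nu\}$. By (\ref{box}), $Z\subseteq[-6D_0,6D_0]^2$. So $Z$ belongs to a finite list of sets that does not depend on $\nu$.

\smallskip\noindent Claim: $Z$ lies in a split set.

Suppose first that $\conv(Z)$ has an interior integer point $e$. Since $f$ is bounded, $e=\lambda f+(1-\lambda)x$ with $x\in\conv(Z)$ and an absolute $\lambda>0$. Then $h(e)\ge\lambda-\nu>0$ for small $\nu$, which is impossible.

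By Proposition~\ref{plane}(iii), it remains to exclude that $T=\conv(Z)$ is of type $T^1$. In that case $\delta_1<\nu$, and so $\eps(T)\le\eps_0$. As $T$ is not close, $y_i(f)\le0$ for some $i$. The segment from $f$ to $v^i$ meets $\{y_i=0\}$ at a point where
\[
h\ge\frac2{2-y_i(f)}-\nu .
\]
Since $y_i(f)$ is bounded, this contradicts Lemma~\ref{sides} for small $\nu$. The claim follows.

\smallskip
Thus $Z\subseteq\{0\le\pi\le1\}$ for an integral coordinate $\pi$ from a fixed finite list. At an integer point with $\pi<0$ we have both $h\le-\nu$ and (\ref{box}). Hence there is an absolute $\nu'\in(0,1]$ with
\[
h\le\nu'\pi\ \text{ on }\Z^2,\qquad\nu'|\pi(x)|\le\frac{1+\|x\|_\infty}{4D_0}\ \text{ for all }x .
\]
In particular $|\nu'\pi(f)|\le\frac12$.

So $z\le\nu'\pi(x)$ is another valid inequality for $P(R,f)$. After scaling its right-hand side to $1$, its function $h$ is $(h-\nu'\pi)/(1-\nu'\pi(f))$. By (\ref{box}), its induced set lies in $\{\|x\|_\infty\le8D_0+1\}$. By Observation~\ref{initial}(iii) we have $\|\nabla\pi\|\le C/d$, so its distance parameter is at least $d/C$.

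Put $\tau=\nu'/\kappa$, and apply Lemma~\ref{approx} to both inequalities. It shows that $\tau$ and $\tau+\nu'\pi$ are cuts of rank at most $\Lambda(1/d)+C$. This is condition (a) of Lemma~\ref{line} for the line $\{\pi=0\}$. Condition (b) holds with $S\le C$: use Lemma~\ref{slopes} in $[-4D_0,4D_0]^2$, and the cuts in (\ref{box}) outside it. We obtain a cut that is non-positive on $\{\pi\le0\}$.

The same argument for $1-\pi$, carried out in the same rounds, gives a cut that is non-positive on $\{\pi\ge1\}$. A step on $\pi$ gives $0$.\cqfd

\subsection{Tightness}
\begin{proposition}
Part 3 of Theorem~\ref{main} holds.
\end{proposition}
\pf Fix $n\ge2$. Let $\xi=A_n/B_n\in(0,1)$ have convergents with denominators
\[
B_0=1,\qquad B_1=2^{10},\qquad B_{j+1}=(2^{j+8}B_{j-1})B_j+B_{j-1}.
\]
Since $\ln B_{j+1}\le\ln B_j+\ln B_{j-1}+(j+9)\ln2$, we have $\ln B_n\le C\varphi^n$. Put
\[
L=\{x\mid x_2\ge\xi x_1,\ \ 2x_1+x_2\le1,\ \ x_1\ge-1\},\qquad f=(0,2/B_n).
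\]
Let $f+r^1,f+r^2,f+r^3$ be the vertices of $L$, and let $\alpha=(1,1,1)$.

The triangle $L$ lies in $\{-1\le x_1<\frac12\}$ and is lattice-free. The inequality is tight over $(0,0)$, $(0,1)$ and $(-1,0)$, so it defines a facet. Every triangle $T$ of type $T^1$ has width at least $2$ in the direction $x_1$, and $f+(T-f)/(1+\delta_1)\subseteq L$. Hence $\delta_1>\frac13$, and no triangle is close. Also $1/B_n\le d\le2/B_n$, so $\Lambda(1/d)\le n+C$. It remains to prove that $\eta\ge n$.

We identify $P^0$ with $\{z\le h(x)\}$, where
\[
h(x)=\min\Big\{\frac{x_2-\xi x_1}{f_2},\ \frac{1-2x_1-x_2}{1-f_2},\ 1+x_1\Big\}.
\]
In the variables $(x_1,x_2,z)$, the vectors
\[
(1,\xi,-4),\qquad(-1,-\xi,-4),\qquad(0,1,-2),\qquad(0,0,-1)
\]
are recession directions of $P^0$. They remain recession directions of all split hulls and closures. Indeed, a ray that starts outside an open split is outside it from some point on, so the whole ray lies in the split hull.

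\smallskip\noindent Claim: Let $1\le j<n$. If $(0,2/B_{j+1},z)\in P^m$, then $(0,2/B_j,z-\zeta_j)\in P^{m+1}$, where $\zeta_j=4/B_j+2^{-j-3}$.

Consider a split with integer normal $(\pi_1,\pi_2)$. A point with $\pi_1x_1+\pi_2x_2\in\Z$ is outside the open split. So it suffices to go from the first point to the second along recession directions, passing through such a point. The direct move along $(0,1,-2)$ lowers $z$ by at most $4/B_j$.
\begin{enumerate}
\item If $\pi_2=0$, the starting point has $\pi_1x_1+\pi_2x_2=0$.
\item If $|\pi_2|\ge B_j/2$, then the interval $[2/B_{j+1},2/B_j]$ contains a multiple of $1/|\pi_2|$, because $B_{j+1}\ge2B_j$. So the direct move works.
\item Let $0<|\pi_2|<B_j/2$. Then
\[
|\xi+\pi_1/\pi_2|\ge\frac1{2B_{j-1}B_j}.
\]
If $-\pi_1/\pi_2=A_{j-1}/B_{j-1}$, this is (\ref{cf}). Otherwise the two fractions differ by at least $2/(B_{j-1}B_j)$, and the bound follows from (\ref{cf}) and the triangle inequality.

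Hence we reach the line $\pi_1x_1+\pi_2x_2=0$ by adding at most $4B_{j-1}B_j/B_{j+1}$ times one of the first two directions. We return along the other one. In total this lowers $z$ by at most $32B_{j-1}B_j/B_{j+1}\le2^{-j-3}$. We then make the direct move.
\end{enumerate}
This proves the claim.

\smallskip
Start from $(f,1)\in P^0$, and apply the claim for $j=n-1,\dots,1$. Since $\sum_j\zeta_j<1$, the set $P^{n-1}$ contains a point with $z>0$. Thus $\eta\ge n$.\cqfd

\end{document}
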